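\documentclass[11pt,fleqn]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Wi}{\mathit{Wi}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\LG}{\mathcal{LG}}
\newcommand{\ax}[1]{\textup{\textbf{#1}}}

\begin{document}

\title{\bf Union marginality and axiomatizations of the Owen and Winter values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle \baselineskip 16pt

\begin{abstract}
The Owen value for games with coalition structure extends to the Winter value for games with level structure. We study both through union marginality, which asks that the payoff of each player and the total payoff of each union depend only on its own marginal contributions. On every fixed level structure, efficiency, union marginality and a restricted equal treatment of necessary players and unions characterize the Winter value. This implies two of the three axiomatizations of the Owen value by He, Shan and Zhou. When the player set varies in an infinite universe, efficiency, union marginality and the null player out property already determine the total payoffs of the unions above the level of single players. So no symmetry between unions has to be assumed, and no symmetry at all if repeating the lowest level leaves payoffs unchanged. In a finite universe, these totals are determined for all games with at most $t$ players exactly when there are at least $2t-1$ potential players. Finally, the third axiomatization of He, Shan and Zhou extends to level structures if and only if differential marginality is restricted to highly mutually dependent unions on at most one level.

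\bigskip
\noindent {\bf Keywords}: TU-game; coalition structure; level structure; Owen value; Winter value; union marginality; null player out

\medskip
\noindent {\bf AMS subject classification:} 91A12

\noindent {\bf JEL classification:} C71
\end{abstract}

\section{Introduction}\label{section1}

Players often bargain as members of unions, and unions may in turn belong to larger ones. A single partition into unions gives a game with coalition structure (CS-game) \citep{AD74}, and a nested sequence of partitions gives a game with level structure. The Shapley value \citep{Sh53} was carried over to the first model by \cite{Ow77} and to the second by \cite{Wi89}. Both authors used additivity together with symmetry on every level. Later work replaced additivity by marginality \citep{KY07}, by differential marginality \citep{Ca10}, and by strategic equivalence or fairness \citep{Hu21}. \cite{CLW96} used balanced contributions. Each of these axiomatizations has an axiom that equates the payoffs, or the gains, of two different unions.

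\cite{HSZ25} showed that this comparison may be confined to highly mutually dependent unions, those in which each member of one is mutually dependent with each member of the other. They gave three axiomatizations of the Owen value. The first relies on additivity and invariance across games, the second on super inter-unions marginality, and the third on differential marginality and the null player out property. They asked whether these results extend to level structures.

In this paper we strengthen their first two theorems and answer their question. Our main axiom, union marginality, applies the marginality principle of \cite{Yo85} to unions as well as to players. For instance, if a division of a firm adds the same amount to every group of outsiders in two situations, then it should receive the same budget in both.

Firstly, we characterize the Winter value on any fixed level structure by efficiency, union marginality and equal treatment of necessary siblings (Theorem \ref{thm1}). Siblings are unions with the same parent on the next level. The last axiom applies only when all their members are necessary and, unless both are singletons, only in multiples of unanimity games. Each of the first two axiom systems of \cite{HSZ25} implies these three axioms by a short direct argument. Moreover, apart from transitivity, there is no redundancy among the equalities that we impose in unanimity games (Proposition \ref{prop2}).

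Secondly, we show that the comparison of different unions can be dropped when the player set varies. With infinitely many potential players, efficiency, the null player out property and marginality for the unions above the level of single players force each of these unions to receive its Winter payoff. For games with at most $t$ players, $2t-1$ potential players are necessary and sufficient (Theorem \ref{thm2}). For an infinite universe we deduce an axiomatization of the Owen value with neither additivity nor any symmetry between unions. If the number of levels may vary and repeating the lowest level does not affect payoffs, then efficiency, union marginality and the null player out property characterize the Winter value (Theorem \ref{thm3}).

Finally, we show that the literal extension of the third axiomatization of \cite{HSZ25} is false once there are two intermediate levels. Differential marginality may be restricted to highly mutually dependent unions on any one such level, but not on two (Theorem \ref{thm4}).

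Our arguments build on several earlier ideas. The inductions on dividends go back to \cite{Yo85}, and \cite{HSZ25} already enlarge the carrier of a unanimity game by whole unions. For level structures the closest work is \cite{Be23}. He characterizes a different, per capita value by efficiency, additivity, the null player property, joint productivity and neutral collusions, and the last two are relatives of the axioms \ax{MBU}$^-$ and \ax{IU} below. Lemma \ref{lem2} uses games modelled on the proxy agreements of \cite{Ha94}. That axioms about merging players can replace symmetry is known for the Banzhaf value \citep{Ca12} and the Shapley value \citep{Be21}. Here symmetry comes instead from a rank theorem for inclusion matrices \citep{Go66,Ka72}. For another invariance of the total payoff of a group, imposed on all coalitions and combined with symmetry, see \cite{BH23}.

Section \ref{section2} fixes notation and recalls known axioms. Section \ref{section3} contains the new axioms, the axiomatizations and the independence examples. Section \ref{section4} concludes.

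\section{Preliminaries}\label{section2}

\subsection{TU-games}

Let $\cU$ be the set of potential players. It is infinite everywhere except in Theorem \ref{thm2}, where it may also be finite. A \textit{TU-game} on a finite non-empty set $N\subseteq\cU$ is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. We write ${\bf 0}$ for the zero game. For $\emptyset\ne T\subseteq N$, the \textit{unanimity game} $u_T$ equals $1$ on the supersets of $T$ and $0$ elsewhere. Each game has a unique expansion $v=\sum_{T\neq\emptyset}\lambda_T(v)u_T$, whose coefficients are its \textit{Harsanyi dividends}. Put
\[
I(v)=\{T:\lambda_T(v)\ne0\},\qquad
\delta(v)=\{i\in N: i\in T\text{ for all }T\in I(v)\},\qquad
\mu(v)=\sum_{T\in I(v)}|N\setminus T|.
\]

The \textit{marginal contributions} of a non-empty coalition $C$ are the numbers $v(S\cup C)-v(S)$ for $S\subseteq N\setminus C$. A player $i$ is \textit{null} if the marginal contributions of $\{i\}$ vanish, and \textit{necessary} if $v(S)=0$ whenever $i\notin S$. Players $i$ and $j$ are \textit{symmetric} if $v(S\cup\{i\})=v(S\cup\{j\})$ for all $S\subseteq N\setminus\{i,j\}$. They are \textit{mutually dependent} if both worths always equal $v(S)$ \citep{NR95}. Disjoint non-empty coalitions $C,D$ are \textit{highly mutually dependent} if all pairs $i\in C$, $j\in D$ are mutually dependent. These notions have the following standard descriptions.

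\begin{observation}\label{ob1}
A player is null in $v$ if and only if he lies in no $T\in I(v)$. He is necessary if and only if he lies in $\delta(v)$. Coalitions $C,D$ are highly mutually dependent if and only if every $T\in I(v)$ contains $C\cup D$ or is disjoint from it.
\end{observation}

We call $C$ and $D$ \textit{interdependent} in $v$ if every $T\in I(v)$ meets both or neither. This says that the members of each are null when the other is entirely absent. Highly mutually dependent coalitions are interdependent, and for two singletons the notions coincide.

\subsection{Level structures, the Owen value and the Winter value}

Let $h\ge1$. A \textit{level structure} on $N$ with $h$ intermediate levels is a sequence $\cL=(\cB^0,\dots,\cB^{h+1})$ of partitions of $N$ such that $\cB^0$ consists of the singletons, $\cB^{h+1}=\{N\}$, and each partition refines or equals the next. A member of $\cB^k$ is a \textit{$k$-union}. A \textit{union} is a $k$-union for some $k$, so singletons and $N$ count as unions. The \textit{children} of a $(k+1)$-union are the $k$-unions inside it. Two distinct children of one $(k+1)$-union are \textit{$k$-siblings}, or simply \textit{siblings}. The restriction $\cL_{|S}$ is obtained by intersecting all unions with $S$ and discarding empty sets. It has the same number of levels.

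Let $\LG_h$ be the set of all triples $(N,v,\cL)$ with $h$ intermediate levels, and let $\LG=\bigcup_{h\ge1}\LG_h$. Thus $\LG_1$ is the set of CS-games. A \textit{value} $\varphi$ assigns a vector $\varphi(N,v,\cL)\in\mathbb R^N$ to each triple in its domain. A value \textit{on $(N,\cL)$} is defined for all games $v$ on $N$, with $N$ and $\cL$ fixed. We write $\varphi(v)$ when $N$ and $\cL$ are clear, $\varphi_C=\sum_{i\in C}\varphi_i$, and $e_i$ for the $i$th unit vector.

An order of $N$ is \textit{consistent} if every union is an interval of it. The marginal vector of an order gives each player his marginal contribution to his predecessors. The \textit{Winter value} $\Wi$ \citep{Wi89} is the average of the marginal vectors of the consistent orders. For $h=1$ it is the \textit{Owen value}.

A uniformly random consistent order arises by ordering the children of all unions independently and uniformly. Since $\Wi_C(u_T)$ is the probability that the last member of $T$ lies in $C$, a $k$-union $C$ that meets $T$ receives
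\begin{equation}\label{eq1}
\Wi_C(u_T)=\prod_{l=k}^{h}\frac1{m_l},
\end{equation}
where $m_l$ counts the $l$-unions that meet $T$ and lie in the $(l+1)$-union containing $C$. Players outside $T$ receive zero.

\begin{observation}\label{ob2}
The Winter value is linear in $v$ and has the following properties.

(i) For $i\in T$, the payoff $\Wi_i(u_T)$ is positive and depends only on $i$ and $\cL_{|T}$.

(ii) If siblings $C,D$ are interdependent in $v$, then $\Wi_C(v)=\Wi_D(v)$.

(iii) If a union $C$ meets $T$, then $\Wi_C(u_{T\cup C})=\Wi_C(u_T)$, and $\Wi_j(u_{T\cup C})=\Wi_j(u_T)$ for $j\notin C$.
\end{observation}

Parts (i) and (ii) follow from (\ref{eq1}). For (iii), note that $C$ is an interval, so a player $j\notin C$ is last in $T$ exactly when he is last in $T\cup C$.

We use the following standard axioms. Unless the notation shows otherwise, the games in an axiom have the same $N$ and $\cL$.

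{\em Efficiency} (\ax{E}). $\varphi_N(v)=v(N)$.

{\em Additivity} (\ax{A}). $\varphi(v+w)=\varphi(v)+\varphi(w)$.

{\em Null player property} (\ax{N}). If $i$ is null in $v$, then $\varphi_i(v)=0$.

{\em Null player out} (\ax{NPO}). If $i$ is null in $v$, then $\varphi_j(N,v,\cL)=\varphi_j(N\setminus\{i\},v,\cL_{|N\setminus\{i\}})$ for all $j\ne i$.

{\em Symmetry within unions} (\ax{SWU}). Symmetric players in the same $1$-union receive equal payoffs.

The Winter value satisfies all five. Summing over $j\neq i$ shows that \ax{E} and \ax{NPO} imply \ax{N}.

Next come the axioms of \cite{HSZ25}. We state the first two for arbitrary $h$; for $h=1$ they are the original ones. A coalition \textit{splits} $C$ if it meets $C$ without containing it. A coalition $S\subseteq N\setminus\{i\}$ is \textit{admissible for $i$} if every union that it splits contains $i$.

{\em Weak mutual dependence between unions} (\ax{MBU}$^-$). If $k\ge1$ and the $k$-siblings $C,D$ are highly mutually dependent in $v$, then $\varphi_C(v)=\varphi_D(v)$.

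{\em Super inter-unions marginality} (\ax{IUM}$^+$). If $v(S\cup\{i\})-v(S)=w(S\cup\{i\})-w(S)$ for all $S$ admissible for $i$, then $\varphi_i(v)=\varphi_i(w)$.

For $h=1$, the \textit{quotient game} has the $1$-unions as players and gives a set $R$ of them the worth $v(\bigcup_{B\in R}B)$.

{\em Invariance across games} (\ax{IAG}, for $h=1$). Let $v(N)=w(N)$. Suppose that the two quotient games have the same null players and that their other players are pairwise mutually dependent in both. If a $1$-union $B$ contains the same null players in $v$ and $w$, and its other members are pairwise mutually dependent in both games, then $\varphi_i(v)=\varphi_i(w)$ for all $i\in B$.

We need only the following consequence of \ax{IAG}, which makes sense for every $h$.

{\em Invariance in unanimity games} (\ax{IU}). If a union $C$ meets $T$, then $\varphi_j(\alpha u_T)=\varphi_j(\alpha u_{T\cup C})$ for all $j\notin C$ and $\alpha\in\mathbb R$.

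For $h=1$, only $1$-unions $C$ matter in \ax{IU}. The games $\alpha u_T$ and $\alpha u_{T\cup C}$ then have the same quotient game, a multiple of a unanimity game, and \ax{IAG} applies to every $1$-union $B\neq C$.

Theorem 1 of \cite{HSZ25} characterizes the Owen value by \ax{E}, \ax{A}, \ax{N}, \ax{SWU}, \ax{MBU}$^-$ and \ax{IAG}. Their Theorem 2 does so by \ax{E}, \ax{SWU}, \ax{MBU}$^-$ and \ax{IUM}$^+$. Their Theorem 3 is recalled at the end of Subsection \ref{sub31}.

\section{Axiomatizations of the Owen and Winter values}\label{section3}

\subsection{Some new axioms}\label{sub31}

{\em Marginality on level $k$} (\ax{M}$_k$). If a $k$-union $C$ has the same marginal contributions in $v$ and $w$, then $\varphi_C(v)=\varphi_C(w)$.

{\em Union marginality} (\ax{UM}). The axiom \ax{M}$_k$ holds for every level $k$.

Here \ax{M}$_0$ is the marginality axiom of \cite{Yo85}, and \ax{M}$_{h+1}$ follows from \ax{E}. Union marginality compares each union only with itself, and it does not restrict how a change inside a union affects a particular outsider.

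{\em Equal treatment of necessary siblings} (\ax{ENS}). Let $C,D$ be siblings with $C\cup D\subseteq\delta(v)$. If $v=\alpha u_T$ for some $T$ and $\alpha\in\mathbb R$, or if $|C|=|D|=1$, then $\varphi_C(v)=\varphi_D(v)$.

{\em Equal treatment of necessary players within unions} (\ax{ENW}). Necessary players in the same $1$-union receive equal payoffs.

By Observation \ref{ob1}, \ax{SWU} and \ax{MBU}$^-$ together imply \ax{ENS}. The axiom \ax{ENW} is the part of \ax{ENS} that concerns $0$-siblings.

{\em Independence of a repeated level} (\ax{IRL}, for values on $\LG$). If $\cL^+=(\cB^0,\cB^0,\cB^1,\dots,\cB^{h+1})$, then $\varphi(N,v,\cL^+)=\varphi(N,v,\cL)$.

Every value that depends on $\cL$ only through its set of unions satisfies \ax{IRL}.

To work with \ax{UM}, define for each non-empty coalition $C$ the game
\[
v^C=\sum_{T:\,T\cap C\ne\emptyset}\lambda_T(v)\,u_{T\cup C}.
\]

\begin{lemma}\label{lem1}
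(i) A value satisfies \ax{M}$_k$ if and only if $\varphi_C(v)=\varphi_C(v^C)$ for all games $v$ and all $k$-unions $C$.

(ii) If $C\not\subseteq\delta(v)$, then $\mu(v^C)<\mu(v)$.
\end{lemma}

\begin{proof}
(i) We have $v^C(S)=v(S)-v(S\setminus C)$ if $C\subseteq S$, and $v^C(S)=0$ otherwise. So $C$ has the same marginal contributions in $v$ and $w$ exactly when $v^C=w^C$. Since $(v^C)^C=v^C$, the claim follows.

(ii) Every member of $I(v^C)$ has the form $T\cup C$ with $T\in I(v)$ and $T\cap C\neq\emptyset$. Hence
\[
\mu(v^C)\le\sum_{T\in I(v):\,T\cap C\ne\emptyset}|N\setminus(T\cup C)|\le\sum_{T\in I(v)}|N\setminus T|=\mu(v).
\]
Some $T\in I(v)$ does not contain $C$. Its term in the last sum is positive, and its term in the middle sum is smaller or absent.
\end{proof}

Union marginality is a common consequence of the first two axiom systems of \cite{HSZ25}.

\begin{proposition}\label{prop1}
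(i) \ax{E} and \ax{IUM}$^+$ imply \ax{UM}.

(ii) \ax{E}, \ax{A}, \ax{N} and \ax{IU} imply \ax{UM}.
\end{proposition}

\begin{proof}
Let $C$ be a union. We show that $\varphi_C(v)=\varphi_C(v^C)$.

(i) Put $w(S)=v(S)-v(S\setminus C)$. Each member of $C$ has the same marginal contributions in $v$ and $w$, so $\varphi_C(v)=\varphi_C(w)$. The games $w$ and $v^C$ agree on all coalitions that do not split $C$, including $N$. If $j\notin C$ and $S$ is admissible for $j$, then neither $S$ nor $S\cup\{j\}$ splits $C$. Thus $\varphi_j(w)=\varphi_j(v^C)$ for all $j\notin C$, and \ax{E} gives $\varphi_C(w)=\varphi_C(v^C)$.

(ii) If $T\cap C=\emptyset$, then $\varphi_C(\alpha u_T)=0$ by \ax{N}. Otherwise $\varphi_C(\alpha u_T)=\varphi_C(\alpha u_{T\cup C})$ by \ax{IU} and \ax{E}. Take $\alpha=\lambda_T(v)$ and sum over $T$, using \ax{A}.
\end{proof}

Neither implication can be reversed. For $h=1$ and $\cB^1=\{\{1\},\{2\},\{3,4\}\}$, the value $\Wi(v)+\lambda_{\{1,2,3\}}(v)(e_1-e_2)$ satisfies \ax{E}, \ax{A}, \ax{N} and \ax{UM}. It pays player $1$ differently in $u_{\{1,2,3\}}$ and $u_N$, so it violates \ax{IU}, \ax{IAG} and \ax{IUM}$^+$.

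Our last two axioms are forms of differential marginality, for $0\le k\le h$.

{\em Differential marginality on level $k$} (\ax{DM}$_k$). If the $k$-siblings $C,D$ are interdependent in $v-w$, then $\varphi_C(v)-\varphi_C(w)=\varphi_D(v)-\varphi_D(w)$.

{\em Weak differential marginality on level $k$} (\ax{DM}$^-_k$). The same equality holds if the $k$-siblings $C,D$ are highly mutually dependent in $v-w$.

The two coincide for $k=0$. For $h=1$, \ax{DM}$_0$ and \ax{DM}$_1^-$ are the axioms \ax{UDM}$_{md}$ and \ax{DMU}$^-_{md}$ of \cite{HSZ25}. Their Theorem 3 says that these two axioms, \ax{E} and \ax{NPO} characterize the Owen value.

\subsection{Axiomatizations}

We begin with a fixed level structure. The reason why \ax{ENS} needs so few games is that union marginality makes the total payoff of each non-singleton union additive, up to a constant.

\begin{lemma}\label{lem2}
If $\varphi$ satisfies \ax{UM} and $C$ is a union with $|C|\ge2$, then
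$\varphi_C(v+w)+\varphi_C({\bf0})=\varphi_C(v)+\varphi_C(w)$ for all $v,w$.
\end{lemma}

\begin{proof}
Choose distinct $i,j\in C$ and put
\[
x=\sum_{T:\,T\cap C\ne\emptyset}\lambda_T(v)\,u_{(T\setminus C)\cup\{i\}},\qquad
y=\sum_{T:\,T\cap C\ne\emptyset}\lambda_T(w)\,u_{(T\setminus C)\cup\{j\}}.
\]
Each $p\in C$ is null in $x$ or in $y$. If $p$ is null in $x$, then \ax{M}$_0$ gives $\varphi_p(x+y)=\varphi_p(y)$ and $\varphi_p({\bf0})=\varphi_p(x)$. The other case is symmetric. Summing over $p\in C$, we get
\[
\varphi_C(x+y)+\varphi_C({\bf0})=\varphi_C(x)+\varphi_C(y).
\]
Since $x^C=v^C$, $y^C=w^C$ and $(x+y)^C=(v+w)^C$, Lemma \ref{lem1}(i) completes the proof.
\end{proof}

\begin{theorem}\label{thm1}
For every $N$ and every level structure $\cL$ on $N$, the Winter value is the unique value on $(N,\cL)$ that satisfies efficiency {\rm(\ax{E})}, union marginality {\rm(\ax{UM})} and equal treatment of necessary siblings {\rm(\ax{ENS})}.
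\end{theorem}

\begin{proof}
{\em Existence}. Let $C$ be a union. Then $\Wi_C(u_T)=\Wi_C((u_T)^C)$: both sides are zero if $C$ misses $T$, and otherwise this is Observation \ref{ob2}(iii). Linearity and Lemma \ref{lem1}(i) give \ax{UM}. Observation \ref{ob2}(ii) gives \ax{ENS}.

{\em Uniqueness}. Let $\varphi$ satisfy the axioms and put $\psi=\varphi-\Wi$. Then $\psi$ satisfies \ax{UM} and \ax{ENS}, and $\psi_N=0$. We may assume that $|N|\ge2$. Steps 1 and 3 below are inductions on $\mu(v)$. If $\mu(v)=0$, then $\delta(v)=N$ and the induction hypothesis is not used, so the basis is included.

\textbf{Step 1.} {\em $\psi(v)=0$ whenever $v=\alpha u_T$ with $\alpha\in\mathbb R$.}
If a union $C$ is not contained in $\delta(v)$, then $v^C$ is again a multiple of a unanimity game, possibly zero. Lemma \ref{lem1} and the induction hypothesis give $\psi_C(v)=\psi_C(v^C)=0$.

Now let $P$ be a $(k+1)$-union with $\psi_P(v)=0$. Its children that are not contained in $\delta(v)$ have total zero. Its other children have equal totals by \ax{ENS}. So all its children have total zero. Descending from $N$ to the singletons gives $\psi(v)=0$.

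\textbf{Step 2.} {\em $\psi_C(v)=0$ for every game $v$ and every union $C$ with $|C|\geq2$.}
By Step 1, $\psi({\bf0})=0$, so $\psi_C$ is additive by Lemma \ref{lem2}. Hence $\psi_C(v)=\sum_T\psi_C(\lambda_T(v)u_T)=0$.

\textbf{Step 3.} {\em $\psi(v)=0$ for every game $v$.}
For $j\notin\delta(v)$, Lemma \ref{lem1} and the induction hypothesis give $\psi_j(v)=\psi_j(v^{\{j\}})=0$. Let $i\in\delta(v)$. Take the largest $k$ with $\{i\}\in\cB^k$, and let $P$ be the $(k+1)$-union containing $i$. By Step 2, $P$ and its non-singleton children have total zero. So do its singleton children outside $\delta(v)$. The remaining children are necessary singletons, and $\{i\}$ is one of them. Their payoffs under $\psi$ are equal by \ax{ENS} and add up to zero. Thus $\psi_i(v)=0$.
\end{proof}

\begin{corollary}\label{cor1}
On every $(N,\cL)$, each of the following systems characterizes the Winter value:

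(i) \ax{E}, \ax{A}, \ax{N}, \ax{IU} and \ax{ENS};

(ii) \ax{E}, \ax{IUM}$^+$ and \ax{ENS}.

\noindent The same holds with \ax{SWU} and \ax{MBU}$^-$ in place of \ax{ENS}.
\end{corollary}

\begin{proof}
The Winter value satisfies \ax{MBU}$^-$ and \ax{IU} by Observation \ref{ob2}. It satisfies \ax{IUM}$^+$ because the predecessors of a player in a consistent order form an admissible coalition. Uniqueness follows from Proposition \ref{prop1} and Theorem \ref{thm1}.
\end{proof}

For $h=1$, Corollary \ref{cor1} gives the uniqueness in Theorems 1 and 2 of \cite{HSZ25} under weaker axioms.

We now let the player set vary and remove the comparison between unions. The next lemma is a special case of the theorem of \cite{Go66} and \cite{Ka72}. We include its short proof.

\begin{lemma}\label{lem3}
Let $r\geq1$ and $|\Omega|=2r-1$. Let $g$ be a real function on the $(r-1)$-subsets of $\Omega$ such that $\sum_{a\in X}g(X\setminus\{a\})=0$ for every $r$-subset $X$. Then $g=0$.
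\end{lemma}

\begin{proof}
Fix an $(r-1)$-subset $Y$. Let $s_j$ be the sum of $g(Z)$ over the $(r-1)$-subsets $Z$ with $|Z\cap Y|=j$, and put $s_{-1}=0$. Adding the equations for all $X$ with $|X\cap Y|=j$ gives
\[
(j+1)s_j+(r-j)s_{j-1}=0,\qquad 0\le j\le r-1.
\]
Hence all $s_j$ vanish, and $g(Y)=s_{r-1}=0$.
\end{proof}

\begin{theorem}\label{thm2}
Let $h\ge1$, let $\cU$ be finite or infinite, and let $t$ be an integer with $1\le t\le|\cU|$.

(i) Suppose that $|\cU|\ge2t-1$. If a value $\varphi$ on $\LG_h$ satisfies \ax{E}, \ax{NPO} and \ax{M}$_1,\dots,$ \ax{M}$_h$, then
\begin{equation}\label{eq2}
\varphi_C(N,v,\cL)=\Wi_C(N,v,\cL)\quad\text{whenever $|N|\le t$ and $C$ is a $k$-union with $k\ge1$.}
\end{equation}

(ii) Suppose that $|\cU|\le 2t-2$. Then some linear value on $\LG_h$ satisfies \ax{E}, \ax{NPO}, \ax{UM} and \ax{ENW} but violates {\rm(\ref{eq2})}.
\end{theorem}

\begin{proof}
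(i) Put $\psi=\varphi-\Wi$. It satisfies \ax{NPO}, \ax{N} and \ax{M}$_1,\dots,$ \ax{M}$_h$, and $\psi_N=0$. Call a triple in $\LG_h$ {\em small} if it has at most $t$ players. We show by downward induction on $k$ that $\psi_C=0$ for every $k$-union $C$ of every small triple. This holds for $k=h+1$. Let $1\le k\le h$ and assume it for $k+1$. For level $k$ we use a second induction, on $\mu$.

{\em Induction hypothesis}: Let $m\ge0$. The claim holds for the $k$-unions of all small triples with $\mu<m$. For $m=0$ this is vacuous.

{\em Induction step}: In a small triple with $\mu(v)=m$, Lemma \ref{lem1} gives $\psi_C(v)=\psi_C(v^C)=0$ for every $k$-union $C\not\subseteq\delta(v)$. Therefore, in every such triple and for every $(k+1)$-union $P$,
\begin{equation}\label{eq3}
\sum_{C\in\cB^k:\ C\subseteq P\cap\delta(v)}\psi_C(v)=\psi_P(v)=0.
\end{equation}
Fix such a triple $(N,v,\cL)$ and such a union $P$. Let $C_1,\dots,C_r$ be the children of $P$ contained in $\delta(v)$, and suppose that $r\ge1$. It remains to show that each $\psi_{C_p}(v)$ is zero. We do this by letting new players stand in for some of these unions.

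Since $|\cU\setminus N|\ge t-1\ge r-1$, there are distinct players $a_1,\dots,a_{r-1}$ outside $N$. Extend $\cL$ to a level structure $\cL^*$ on $N\cup\{a_1,\dots,a_{r-1}\}$ as follows. Each $a_q$ is a singleton on the levels $0,\dots,k$, and joins the union containing $P$ on every higher level. Put
\[
\Omega=\{C_1,\dots,C_r,\{a_1\},\dots,\{a_{r-1}\}\},\qquad K=N\setminus(C_1\cup\dots\cup C_r).
\]
For $X\subseteq\Omega$, let $[X]$ be the set of players in the members of $X$. For $|X|=r$, define
\[
N_X=K\cup[X],\qquad v_X=\sum_{T\in I(v)}\lambda_T(v)\,u_{(T\cap K)\cup[X]},\qquad \Gamma_X=(N_X,v_X,\cL^*_{|N_X}).
\]
The choice $X=\{C_1,\dots,C_r\}$ returns $(N,v,\cL)$. Any other choice replaces some of the $C_p$ by equally many singletons, so every $\Gamma_X$ is small. Each $T\in I(v)$ contains $N\setminus K$, so the sets $T\cap K$ are distinct. It follows that
\[
\mu(v_X)=\sum_{T\in I(v)}|K\setminus T|=m,\qquad \delta(v_X)=(\delta(v)\cap K)\cup[X].
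\]
In $\Gamma_X$, the set $(P\cap K)\cup[X]$ is a $(k+1)$-union, and its children contained in $\delta(v_X)$ are exactly the members of $X$. Applying (\ref{eq3}) to $\Gamma_X$, we obtain
\begin{equation}\label{eq4}
\sum_{A\in X}\psi_A(\Gamma_X)=0\qquad\text{for all $X\subseteq\Omega$ with $|X|=r$.}
\end{equation}

Next let $Y\subseteq\Omega$ have $r-1$ members, and let $A,A'$ be distinct members of $\Omega\setminus Y$. Put $N'=K\cup[Y]\cup A\cup A'$. Obtain $\cL'$ from $\cL^*_{|N'}$ by merging $A$ and $A'$ on level $k$ and leaving the other levels unchanged. This is a level structure, because $k\ge1$ and $A,A'$ lie in the same $(k+1)$-union. Extend $v_{Y\cup\{A\}}$ to a game $w$ on $N'$ in which the members of $A'$ are null. Extend $v_{Y\cup\{A'\}}$ to a game $w'$ on $N'$ in which the members of $A$ are null. Then
\[
w^{A\cup A'}=\sum_{T\in I(v)}\lambda_T(v)\,u_{(T\cap K)\cup[Y]\cup A\cup A'}=(w')^{A\cup A'}.
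\]
Deleting the null players in $A'$ from $(N',w,\cL')$ leaves $\Gamma_{Y\cup\{A\}}$, and deleting those in $A$ from $(N',w',\cL')$ leaves $\Gamma_{Y\cup\{A'\}}$. Hence
\[
\psi_A(\Gamma_{Y\cup\{A\}})
\stackrel{\mathbf{NPO},\,\mathbf N}{=}\psi_{A\cup A'}(N',w,\cL')
\stackrel{\mathbf M_k}{=}\psi_{A\cup A'}(N',w',\cL')
\stackrel{\mathbf{NPO},\,\mathbf N}{=}\psi_{A'}(\Gamma_{Y\cup\{A'\}}).
\]
Only the axioms are used here, so $N'$ may have more than $t$ players.

Thus $g(Y)=\psi_A(\Gamma_{Y\cup\{A\}})$ does not depend on the choice of $A\in\Omega\setminus Y$. By (\ref{eq4}) and Lemma \ref{lem3}, $g=0$. In particular,
$\psi_{C_p}(N,v,\cL)=g(\{C_1,\dots,C_r\}\setminus\{C_p\})=0$ for all $p$. This completes both inductions.

(ii) Put $n=|\cU|$. Since $t\le n\le2t-2$, we have $\binom n{t-1}>\binom nt$. So there is a non-zero function $g$ on the $(t-1)$-subsets of $\cU$ with $\sum_{a\in X}g(X\setminus\{a\})=0$ for all $t$-subsets $X$.

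For each $(N,\cL)$ we define a linear value $\tau$ on the unanimity games. Put $\tau(u_T)=0$ unless $T$ meets exactly $t$ of the $h$-unions, say $D_1,\dots,D_t$. In that case draw players $x_q\in T\cap D_q$ independently and uniformly, and put
\[
\gamma_p=\mathbb E\,g(\{x_q:q\ne p\}),\qquad \tau_i(u_T)=t\,\gamma_p\,\Wi_i(u_T)\quad\text{for }i\in D_p.
\]
All other players receive zero. Let $\varphi=\Wi+\tau$.

We have $\tau_{D_p}(u_T)=\gamma_p$ and $\sum_p\gamma_p=0$, so $\varphi$ satisfies \ax{E}. The payoffs $\tau_i(u_T)$ vanish outside $T$ and otherwise depend only on $i$ and $\cL_{|T}$, which gives \ax{NPO}. Two members of $T$ in the same $1$-union receive the same payoff, which gives \ax{ENW}. Let $C$ be a union of level at most $h$ that meets $T$. Then $T$ and $T\cup C$ meet the same $h$-unions. If there are $t$ of them and $C\subseteq D_p$, then replacing $T$ by $T\cup C$ changes neither $\gamma_p$ nor $\Wi_C(u_T)$. So $\tau_C(u_T)=\tau_C(u_{T\cup C})$ in all cases, and \ax{UM} follows from Lemma \ref{lem1}(i).

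Finally, choose $Y$ with $g(Y)\ne0$ and $a\in\cU\setminus Y$. Let $N=Y\cup\{a\}$ and $\cB^0=\dots=\cB^h$. Then $\{a\}$ is an $h$-union and $\tau_a(u_N)=g(Y)\ne0$, so (\ref{eq2}) fails.
\end{proof}

Part (i) does not use marginality for individual players. With an infinite universe it applies to every $t$, and we obtain two further axiomatizations.

\begin{theorem}\label{thm3}
Let $\cU$ be infinite.

(i) For every $h\ge1$, the Winter value is the unique value on $\LG_h$ that satisfies efficiency {\rm(\ax{E})}, union marginality {\rm(\ax{UM})}, null player out {\rm(\ax{NPO})} and equal treatment of necessary players within unions {\rm(\ax{ENW})}. In particular, these axioms characterize the Owen value on CS-games.

(ii) The Winter value is the unique value on $\LG$ that satisfies efficiency {\rm(\ax{E})}, union marginality {\rm(\ax{UM})}, null player out {\rm(\ax{NPO})} and independence of a repeated level {\rm(\ax{IRL})}.
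\end{theorem}

\begin{proof}
{\em Existence}. Only \ax{IRL} remains to be checked. It holds because $\cL$ and $\cL^+$ have the same consistent orders.

{\em Uniqueness}. In both cases Theorem \ref{thm2}(i) gives $\varphi_C=\Wi_C$ for all $k$-unions with $k\ge1$.

In (i), $\varphi$ therefore satisfies \ax{ENS} for $k$-siblings with $k\geq 1$, and \ax{ENW} covers the $0$-siblings. Theorem \ref{thm1} gives $\varphi=\Wi$.

In (ii), every singleton is a $1$-union of $\cL^+$. Hence
\[
\varphi_i(N,v,\cL)=\varphi_i(N,v,\cL^+)=\Wi_i(N,v,\cL^+)=\Wi_i(N,v,\cL).\qedhere
\]
\end{proof}

Our last theorem determines how far the third axiomatization of \cite{HSZ25} extends. Their result is the case $h=1$, $J=\{1\}$, and its literal extension is the case $J=\{1,\dots,h\}$. The use of an additional null player in Step 1 is taken from their proof.

\begin{theorem}\label{thm4}
Let $\cU$ be infinite, $h\ge1$ and $J\subseteq\{1,\dots,h\}$. The Winter value on $\LG_h$ satisfies \ax{E}, \ax{NPO}, \ax{DM}$^-_k$ for $k\in J$, and \ax{DM}$_k$ for $k\in\{0,\dots,h\}\setminus J$. It is the only such value if and only if $|J|\le1$.
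\end{theorem}

\begin{proof}
{\em Existence}. Linearity and Observation \ref{ob2}(ii) give \ax{DM}$_k$, and hence \ax{DM}$^-_k$, for all $k$.

{\em Uniqueness for $|J|\le1$}. Let $\varphi$ satisfy the axioms and put $\psi=\varphi-\Wi$. Then $\psi_N=0$, and $\psi$ satisfies \ax{NPO}, \ax{N} and the differential axioms. We use induction on $|I(v)|$, for all $N$ and $\cL$ at once. If $I(v)=\emptyset$, then $\psi(v)=0$ by \ax{N}. Otherwise, by \ax{NPO} and \ax{N}, we may assume that $v$ has no null player. For $T\in I(v)$ put $w_T=v-\lambda_T(v)u_T$. The induction hypothesis gives $\psi(w_T)=0$.

\textbf{Step 1.} {\em $\psi_i(v)=0$ for $i\notin\delta(v)$.}
Choose $T\in I(v)$ with $i\notin T$. Add a new player $a$ to the unions containing $i$ on the levels $1,\dots,h+1$. Extend $v$ and $w_T$ to games $v'$ and $w'$ in which $a$ is null. The $0$-siblings $\{i\}$ and $\{a\}$ both miss $T$, so they are interdependent in $v'-w'$. Therefore
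\[
\psi_i(v)-\psi_i(w_T)\stackrel{\mathbf{NPO}}{=}\psi_i(v')-\psi_i(w')\stackrel{\mathbf{DM}_0}{=}\psi_a(v')-\psi_a(w')\stackrel{\mathbf N}{=}0.
\]

\textbf{Step 2.} {\em If $k\notin J$, then all children of a $(k+1)$-union $P$ have the same total under $\psi(v)$.}
If $P\cap\delta(v)=\emptyset$, these totals are zero by Step 1. Otherwise choose a child $C$ that meets $\delta(v)$, and let $D$ be any other child. As there are no null players, some $T\in I(v)$ meets $D$. This $T$ also meets $C$. So $C$ and $D$ are interdependent in $v-w_T$, and \ax{DM}$_k$ gives $\psi_C(v)=\psi_D(v)$.

\textbf{Step 3.} {\em If $J=\{k\}$, then $\psi_C(v)=0$ for every $l$-union $C\not\subseteq\delta(v)$ with $l\le k$.}
For $l=0$ this is Step 1. For $1\le l\le k$, some child of $C$ is not contained in $\delta(v)$, and its total is zero by induction on $l$. Since $l-1\notin J$, Step 2 shows that all children of $C$ have total zero.

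\textbf{Step 4.} {\em If a $(k+1)$-union $P$ has total zero under $\psi(v)$, then so do its children.}
For $k\notin J$ this follows from Step 2. Let $k\in J$. The children not contained in $\delta(v)$ have total zero by Step 3. Any two other children are highly mutually dependent in $v-{\bf0}$, so their totals are equal by \ax{DM}$^-_k$. These totals add up to zero, and hence vanish.

Descending from $N$ by Step 4 gives $\psi(v)=0$.

{\em Non-uniqueness for $|J|\ge2$}. Choose $k<l$ in $J$ and four potential players $Q=\{1,2,3,4\}$. Let $\cL_0$ be the level structure on $Q$ with
\[
\cB^m=\begin{cases}
\{\{1\},\{2,3\},\{4\}\}, & 1\le m\le k,\\
\{\{1,2,3\},\{4\}\}, & k<m\le l,\\
\{Q\}, & l<m\le h+1.
\end{cases}
\]
It has three pairs of siblings: $\{2\},\{3\}$ on level $0$; $\{1\},\{2,3\}$ on level $k$; and $\{1,2,3\},\{4\}$ on level $l$. If $Q\subseteq N$ and $\cL_{|Q}=\cL_0$, define
\[
\varphi(N,v,\cL)=\Wi(N,v,\cL)+\lambda_{\{1,2,4\}}(v)\,\lambda_{\{1,3,4\}}(v)\,(e_1-e_4).
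\]
Otherwise put $\varphi(N,v,\cL)=\Wi(N,v,\cL)$. This value is efficient and differs from $\Wi$. Removing a null player outside $Q$ leaves the extra term unchanged. If a member of $Q$ is null, the term is zero before his removal and absent after it. So \ax{NPO} holds.

Suppose that one of the required differential axioms fails for $m$-siblings $C,D$ and games $v,w$. Then $Q\subseteq N$ and $\cL_{|Q}=\cL_0$, the set $C\cup D$ contains $1$ or $4$, and the extra terms for $v$ and $w$ differ. Thus some $T\in\{\{1,2,4\},\{1,3,4\}\}$ belongs to $I(v-w)$. It meets $C\cup D$, so it meets both $C$ and $D$ by interdependence. Hence $C\cap Q$ and $D\cap Q$ are $m$-siblings of $\cL_0$, and one of them contains $1$ or $4$. This forces $m\in\{k,l\}\subseteq J$ and $\{2,3\}\subseteq C\cup D$. The failing axiom is therefore \ax{DM}$_m^-$, so $C,D$ are highly mutually dependent in $v-w$. By Observation \ref{ob1}, $C\cup D\subseteq T$. But $T$ does not contain $\{2,3\}$, a contradiction.
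\end{proof}

\subsection{Logical independence of the axioms}

We first show how little room there is to weaken \ax{ENS} in Theorem \ref{thm1}.

\begin{proposition}\label{prop2}
Fix $(N,\cL)$.

(i) Let a real number $c(T,k,C)$ be given for each non-empty $T\subseteq N$, each $k\le h$ and each $k$-union $C\subseteq T$. Then exactly one linear value satisfies \ax{E}, \ax{UM} and
\begin{equation}\label{eq5}
\varphi_C(u_T)-\varphi_D(u_T)=c(T,k,C)-c(T,k,D)\quad\text{for all $T$, $k$ and all $k$-siblings $C,D\subseteq T$.}
\end{equation}

(ii) Let $|N|\ge3$ and let $\{i\},\{j\}$ be siblings. Uniqueness in Theorem \ref{thm1} fails if, for this pair, \ax{ENS} is imposed only on multiples of unanimity games.
\end{proposition}

\begin{proof}
(i) If $\varphi$ and $\varphi'$ are two such values, then $\Wi+\varphi-\varphi'$ satisfies \ax{E}, \ax{UM} and, by linearity, \ax{ENS}. So $\varphi=\varphi'$ by Theorem \ref{thm1}.

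For existence, fix $T$ and $k$-siblings $C,D\subseteq T$. Call $S$ {\em active} if it meets both $C$ and $D$ and $S\cup C\cup D=T$. Define a linear value $\sigma$ by
\[
\sigma_i(u_S)=\begin{cases}
\Wi_i(u_S)/\Wi_C(u_S), & \text{$S$ active and } i\in C,\\
-\Wi_i(u_S)/\Wi_D(u_S), & \text{$S$ active and } i\in D,\\
0, & \text{otherwise.}
\end{cases}
\]
A union that contains $C\cup D$ or is disjoint from it always has total zero under $\sigma$. Any other union $X$ lies in $C$ or in $D$, say in $C$. If $X$ misses $S$, then $\sigma_X(u_S)=0$. If $X$ meets $S$, then $S$ is active exactly when $S\cup X$ is. By Observation \ref{ob2}(iii), each of $\Wi_X$ and $\Wi_C$ takes the same value at $u_S$ and $u_{S\cup X}$. Thus $\sigma_X(u_S)=\sigma_X(u_{S\cup X})$. So $\sigma$ satisfies \ax{UM}, and $\sigma_N=0$.

Moreover, $\sigma(u_S)=0$ unless $S\subseteq T$. In $u_T$, the unions $C$ and $D$ receive $1$ and $-1$, the other $k$-unions receive $0$, and siblings on any other level receive equal totals. By adding multiples of such values, for the various sibling pairs inside $T$, we can therefore achieve all equations (\ref{eq5}) for $T$. This affects no other unanimity games except those of proper subsets of $T$. Starting from $\Wi$ and treating the coalitions $T$ in order of decreasing size gives the required value.

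(ii) Consider $\varphi(v)=\Wi(v)+\lambda_{\{i,j\}}(v)\lambda_N(v)(e_i-e_j)$, which is efficient and differs from $\Wi$. The only unions containing exactly one of $i,j$ are $\{i\}$ and $\{j\}$. Both dividends are the same in $v$, $v^{\{i\}}$ and $v^{\{j\}}$, so \ax{UM} holds. The extra term vanishes on multiples of unanimity games, and also whenever a player outside $\{i,j\}$ is necessary. So all remaining requirements of \ax{ENS} hold.
\end{proof}

By (i), even among linear values satisfying \ax{E} and \ax{UM}, the equalities between siblings in unanimity games are related only by transitivity.

For the examples below, fix a linear order on $\cU$ and define the following values.
\begin{itemize}
\item $\varphi^0(v)=0$ and $\varphi^1(v)=v(N)\,\Wi(u_N)$. Under both, siblings always receive equal totals.
\item $\varphi^2$ is the marginal vector of the consistent order that ranks the children of each union by their least members. The value $\varphi^3$ is the average of the marginal vectors of the orders obtained from that one by permuting players within $1$-unions. Both satisfy \ax{UM}, since in a consistent order each union receives its marginal contribution to its predecessors.
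\item By (\ref{eq1}), $\Wi(u_T)$ arises by letting every union divide its share equally among its children that meet $T$. For $0\le k\le h$, let $\chi^k$ be the linear value that does the same, except that each $(k+1)$-union $P$ meeting $T$ passes its whole share to the child containing the least member of $P\cap T$.
\end{itemize}

\begin{remark}
For $|N|\ge2$, the axioms of Theorem \ref{thm1} are independent. The value $\varphi^0$ violates only \ax{E}, $\varphi^1$ only \ax{UM}, and $\varphi^2$ only \ax{ENS}.
\end{remark}

\begin{remark}
The axioms in each part of Theorem \ref{thm3} are independent.
\begin{itemize}
\item In both parts, $\varphi^0$ violates only \ax{E}, and the Shapley value violates only \ax{UM}.
\item The value $\varphi^3$ in part (i), and $\varphi^2$ in part (ii), violates only \ax{NPO}.
\item The value $\chi^0$ is linear, satisfies \ax{N}, and has the Winter totals on all levels $k\ge1$, so it satisfies \ax{UM}. It violates only \ax{ENW} in part (i), and only \ax{IRL} in part (ii).
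\end{itemize}
\end{remark}

\begin{remark}
The axioms of Theorem \ref{thm4} are independent. The value $\varphi^0$ violates only \ax{E}, $\varphi^1$ only \ax{NPO}, and $\chi^k$ only the differential axiom of level $k$, in either form.
\end{remark}

\section{Conclusions}\label{section4}

Union marginality is the part of super inter-unions marginality, and of additivity combined with invariance across games and the null player property, that is needed to identify the Owen value. With efficiency and equal treatment of necessary siblings, it characterizes the Winter value on every level structure. With efficiency and the null player out property in an infinite universe, it makes symmetry between unions a consequence of the other axioms.

These results also answer the question of \cite{HSZ25}. Their first two axiomatizations extend to all level structures, with \ax{IU} taking the place of \ax{IAG}. Their third extends exactly when the restriction to highly mutually dependent unions is made on at most one intermediate level.

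Our proofs use the full space of games. The map $v\mapsto v^C$ need not preserve monotonicity or superadditivity, and we do not know whether Theorems \ref{thm1} and \ref{thm3} hold on those smaller domains.

\end{document}
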